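\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\cp}{\operatorname{cap}}
\newcommand{\nrm}[1]{\|#1\|}

\title{An optimally robust 1-NN classifier, in every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many examples are needed to compete with the best of all
adversarially robust classifiers. For every norm on $\R^d$, the answer is
governed by the volume of the smallest cap of a given width in the unit ball.
We prove matching upper and lower bounds in the distribution-free setting for
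all $d\ge2$, and at the exact attack radius under bounded densities for all
$d\ge4$. No smoothness of the labels is assumed. The bounds are attained in
polynomial time by a margin-regularized $1$-nearest neighbor rule. With a
validated margin, the rule is strongly consistent at the exact attack radius
in every separable Banach space; without a margin, it is inconsistent in the
plane.
\end{abstract}

\section{Introduction}
A classifier $h$ is robustly correct at a labeled point $(x,y)$ if it predicts
$y$ on the whole closed ball of radius $s$ about $x$. The probability that this
fails is the robust risk $R_s(h)$, and its infimum $R_s^*$ over all classifiers
is the robust analogue of the Bayes risk. When the distribution is known,
$R_s^*$ is well understood. It is the value of a transport problem
\citep{BCM19,PJ21}, and the existence and regularity of minimizers have been
studied in detail \citep{AFM21,BGM23}.

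Less is known about approaching $R_s^*$ from a sample. The natural method is
\emph{adversarial pruning} \citep{YRWC20}: discard as few examples as possible
so that opposite labels are more than $2s$ apart, and run the $1$-nearest
neighbor ($1$-NN) rule on the rest. \citet{BC20} showed that pruning is
consistent in a relaxed sense, in which the learner faces a strictly weaker
adversary than the classifier it is compared with. Two questions remain, and to
our knowledge neither has been answered. Can one reach $R_s^*$ against the
\emph{same} adversary, for every distribution? And what is the sample
complexity, with or without the relaxation?

We answer both using the idea by which \citet{KW15} made $1$-NN Bayes consistent.
They impose a margin by deleting a minimum vertex cover of a conflict graph,
read the result as an empirical risk minimizer over a class whose size is
controlled by the margin, and let the margin tend to zero. In the robust problem
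it may seem that the attack radius already supplies the margin. It does not. We
will see that the inconsistency found by \citet{CH67} reappears at distance
exactly $2s$, and that a second, vanishing margin removes it.

\paragraph{Main results.}
Scale the attack radius to $1$, and let $h_{n,\g}$ be the $1$-NN classifier
obtained by pruning $n$ examples at radius $1+\g$. Theorem~\ref{thm:consist}
shows that if $\g$ is chosen by validation, then the robust risk $R_1$ tends to
$R_1^*$ almost surely, for every distribution on a separable Banach space.

Our main contribution is quantitative. Let $K$ be the unit ball of an arbitrary
norm on $\R^d$, let the data lie in a ball of radius $L$, and put $\Lambda=L^d$.
Let $v(\g)$ be the smallest fraction of the volume of $K$ occupied by a cap of
width $\g$. Theorem~\ref{thm:free} shows that
\[
n\;\asymp\;\frac{\Lambda\,\g}{v(\g)\,\eps^2}
\]
examples are necessary and sufficient to guarantee
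$\E R_1\le R^*_{1+\g}+\eps$ for all distributions. Theorem~\ref{thm:dens}
dispenses with the relaxation when the instances have a bounded density. For
$d\ge4$,
\[
\inf_{\hat h}\sup_P\big(\E R_1(\hat h)-R_1^*\big)\;\asymp\;\g_n,
\qquad\text{where } v(\g_n)=\Lambda/n .
\]
The rate is attained by $h_{n,\g_n}$, so one number is both the right margin and
the minimax risk. The implied constants depend on $d$ (and on the density
bound), but not on the norm. Table~\ref{tab:rates} gives examples. For $d=2,3$
our bounds in the density setting match only up to a factor $\log n$ in general.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
norm & examples needed, slack $\g$ & excess risk, bounded density, $d\ge4$\\
\hline
$\ell_p$, $2\le p<\infty$ & $\Lambda\g^{-(d-1)/2}\eps^{-2}$ & $(\Lambda/n)^{2/(d+1)}$\\
$\ell_p$, $1<p<2$ & $\Lambda\g^{-(d-1)/p}\eps^{-2}$ & $(\Lambda/n)^{p/(d-1+p)}$\\
$\ell_1$, $\ell_\infty$ & $\Lambda\g^{-(d-1)}\eps^{-2}$ & $(\Lambda/n)^{1/d}$
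\end{tabular}
\caption{Exact orders for the $\ell_p$ norms. Every norm lies between the first
row and the last.}
\label{tab:rates}
\end{table}

The upper bounds rest on an entropy estimate for unions of unit balls in an
arbitrary norm (Theorem~\ref{thm:sketch}). Rounding the centers to a $\g$-net
gives entropy of order $\Lambda\g^{-d}$. We obtain $\Lambda\g/v(\g)$.

\paragraph{Related work.}
The vertex cover algorithm is due to \citet{GKK14}, and its Bayes consistency to
\citet{KW15}. \citet{HKSW21} obtained consistency for the ordinary risk in all
separable metric spaces with a different $1$-NN rule. Pruning was brought to
adversarial robustness by \citet{WJC18} and \citet{YRWC20}, while \citet{BCM19}
used matchings in the same graph to compute the optimal robust error on a data
set. The closest result to ours is that of \citet{BC20} described above, which
is asymptotic and keeps the slack fixed.

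Finite-sample theory has mostly concerned restricted competitors or
distributions. \citet{MHS19} treat classes of finite VC dimension,
\citet{APU23} study the same classes with slack in the radius, and \citet{DWR20}
find minimax rates for Gaussian mixtures. These results do not apply to the
class of all classifiers under general distributions.

Our entropy estimate is a relative of the bound $\g^{-(d-1)/2}$ for convex sets
\citep{D74,B76}. As in Dudley's argument, we select points on a parallel
surface. The regions that we pack there are Macbeath regions, whose comparison
with caps is taken from \citet{BL88}. That empirical risk minimization over sets
can be optimal even for very large classes was shown in other models by
\citet{KDR19} and \citet{H21}, and our chaining step is of the same kind.

\section{Preliminaries}
\paragraph{Normed spaces.}
The instance space $\X$ is a separable Banach space with closed balls $B(x,s)$
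and unit ball $K$. For $A\subset\X$ put $A^s=A+sK$ if $s\ge0$, and
$A^s=\emptyset$ if $s<0$. If $A$ is Borel then $A^s$ is analytic, and hence
universally measurable.

\paragraph{Learning model.}
The examples $(X_i,Y_i)$ are drawn iid from a Borel distribution $P$ on
$\X\times\{-1,1\}$, and $P_n$ is the empirical measure of the first $n$. A
classifier is a Borel map $h:\X\to\{-1,1\}$. Its error set at radius $s$ is
\[
\Err_s(h)=\bigcup_{y=\pm1}\big(h^{-1}(-y)\big)^s\times\{y\}.
\]
We write $R_s(h)=P(\Err_s(h))$, $\widehat R_s(h)=P_n(\Err_s(h))$ and
$R_s^*=\inf_hR_s(h)$. A learner $h_n$ is \emph{strongly consistent} for $P$ if
$R_1(h_n)\to R_1^*$ almost surely.

\paragraph{Caps and lenses.}
For the quantitative results, $\X=\R^d$ with $d\ge2$, and volume is normalized
by $\vol K=1$. The instances lie in $\Omega=B(0,L)$, where $L\ge32$, and
$\Lambda=L^d=\vol\Omega$. The letters $c,C$ denote positive constants that
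depend only on $d$ unless stated otherwise. For a linear functional $\ell$ of
dual norm one and $0<\g\le1$, let
\[
\cp(\ell,\g)=\{z\in K:\ell(z)\ge1-\g\},\qquad
v(\g)=\min_\ell\vol\cp(\ell,\g),\qquad
M(\g)=\frac{\Lambda\g}{v(\g)}.
\]
The function $v$ is continuous and strictly increasing, with $v(0+)=0$ and
$v(1)=1/2$. The \emph{lens}, or Macbeath region, at $x\in K$ is the symmetric
convex set
\[
W(x)=\{u:\nrm{x+u}\le1,\ \nrm{x-u}\le1\}.
\]
An \emph{apex} of $\ell$ is a point $x\in K$ with $\ell(x)=1$. Given an apex, we
write points as $z=w+\tau x$ with $w\in\ker\ell$, and call $w$ the projection of
$z$. Area in $\ker\ell$ is normalized so that volume is $dw\,d\tau$. The section
$K\cap\ker\ell$ is the largest of the parallel sections of $K$, so its area is
at least $1/2$.

The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:caps}
Let $\g,\lambda\in(0,1]$.
\begin{enumerate}
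\item[(a)] If $\ell$ attains $v(\g)$ and $x$ is an apex, then the projection of
$\cp(\ell,\g)$ lies in an origin-centered ellipsoid $E\subset\ker\ell$ of area
at most $Cv(\g)/\g$.
\item[(b)] $\lambda^dv(\g)\le v(\lambda\g)\le C\lambda^{(d+1)/2}v(\g)$.
\item[(c)] If $\nrm x\le1-\g$, then $\vol W(x)\ge c\,v(\g)$.
\end{enumerate}
\end{lemma}

In terms of $M$, part (b) gives
\begin{equation}\label{eq:growth}
c\lambda^{-(d-1)/2}M(\g)\le M(\lambda\g)\le\lambda^{-(d-1)}M(\g),
\qquad M(\g)\ge c\Lambda\g^{-(d-1)/2}.
\end{equation}

\begin{lemma}\label{lem:shell}
If $A\subset B(0,2L)$ is Borel, $t\in[1/4,2]$ and $s\le t$, then
$\vol(A^t\setminus A^s)\le C\Lambda(t-s)$.
\end{lemma}

\section{Learning Algorithm: Regularized Pruning}
The algorithm is the inner routine of \citet{GKK14} and \citet{KW15}, with the
margin added to the attack radius. Given $n$ examples and $\g\ge0$:
\begin{enumerate}
\item Join two examples if their labels differ and their distance is at most
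$2(1+\g)$.
\item Delete a minimum vertex cover of this bipartite graph. Let $\kappa_n(\g)$
be the fraction of examples deleted.
\item Return the $1$-NN classifier $h_{n,\g}$ of the retained examples,
predicting $+1$ in case of a tie between the labels.
\end{enumerate}
By K\"onig's theorem, the cost is $O(n^2)$ distance evaluations and one
bipartite matching. The following observation is known \citep{BCM19,YRWC20}.

\begin{lemma}\label{lem:erm}
The classifier $h_{n,\g}$ equals $Y_i$ on $B(X_i,1+\g)$ for each retained
example, and
$\widehat R_{1+\g}(h_{n,\g})=\kappa_n(\g)=\min_h\widehat R_{1+\g}(h)$.
\end{lemma}
\begin{proof}
A point within $1+\g$ of a retained example is farther than $1+\g$ from every
retained example of the other label. This proves the first claim, and shows that
$\widehat R_{1+\g}(h_{n,\g})\le\kappa_n(\g)$. The midpoint of an edge is within
$1+\g$ of both ends. So for any $h$, the examples in $\Err_{1+\g}(h)$ form a
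vertex cover.
\end{proof}

Comparing with a fixed, nearly optimal $h$, we get for each $\g\ge0$
\begin{equation}\label{eq:kappa}
\E\kappa_n(\g)\le R^*_{1+\g},\qquad
\limsup_{n\to\infty}\kappa_n(\g)\le R^*_{1+\g}\quad\text{a.s.}
\end{equation}

\paragraph{Choosing the margin by validation.}
Put $m=\lfloor n/2\rfloor$. For $j=1,\dots,m$, run the algorithm on the first $m$
examples with $\g=1/j$. Let $\Gamma_j$ be the set of $(x,y)$ such that $x$ is
within $1/j$ of a retained example labeled $y$. Choose the $\hat\jmath$ for which
$\Gamma_{\hat\jmath}$ contains the most of the next $m$ examples, and return
$h_n=h_{m,1/\hat\jmath}$.

\paragraph{Choosing the margin by volume.}
In finite dimension, for $n\ge2\Lambda$, define $\g_n\in(0,1]$ by
$v(\g_n)=\Lambda/n$ and return $h_{n,\g_n}$.

\section{Consistency proof}
\begin{theorem}\label{thm:consist}
In every separable Banach space, the validated classifier $h_n$ is strongly
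consistent for every $P$.
\end{theorem}

Here and in Section~\ref{sec:rates} we split the excess risk as
\[
R_1(h_{n,\g})-R_1^*
=\big(R_1(h_{n,\g})-\kappa_n(\g)\big)+\big(\kappa_n(\g)-R_1^*\big)
=\text{(I)}+\text{(II)}.
\]
Term (II) is controlled by (\ref{eq:kappa}) and the following lemma. It plays
the part that the density of Lipschitz functions plays in \citet{KW15}.

\begin{lemma}\label{lem:right}
$R^*_{1+\g}\to R^*_1$ as $\g\downarrow0$.
\end{lemma}
\begin{proof}
Fix $h$ and $\eps>0$. By inner regularity there are compact sets $F_+,F_-$ such
that $(F_+\times\{1\})\cup(F_-\times\{-1\})$ avoids $\Err_1(h)$ and has
probability at least $1-R_1(h)-\eps$. Closed unit balls about $x\in F_+$ and
$x'\in F_-$ are disjoint, so $\nrm{x-x'}>2$. By compactness, all these distances
exceed $2+2\g$ for some $\g>0$. The classifier that is positive exactly on
$F_+^{1+\g}$ shows that $R^*_{1+\g}\le R_1(h)+\eps$. Since $R_s^*$ is
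nondecreasing in $s$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consist}]
By Lemma~\ref{lem:erm}, $R_1(h_{m,1/j})\le1-P(\Gamma_j)$. Fix $j$, and partition
$\X\times\{-1,1\}$ into countably many Borel cells $V$, each with a single label
and diameter at most $1/j$. The set $\Gamma_j$ contains every cell that holds a
retained example. Hence
\[
1-P(\Gamma_j)\le\kappa_m(1/j)+\sum_V|P_m(V)-P(V)|.
\]
The sum tends to zero a.s., by the strong law and Scheff\'e's lemma. By
Hoeffding's inequality, a union bound over the $m$ candidates and the
Borel--Cantelli lemma, $P(\Gamma_{\hat\jmath})\ge\max_{j\le m}P(\Gamma_j)-o(1)$
a.s. With (\ref{eq:kappa}), this gives $\limsup R_1(h_n)\le R^*_{1+1/j}$ a.s.\
for every $j$. Now apply Lemma~\ref{lem:right}.
\end{proof}

\section{Minimax rates}\label{sec:rates}
In this section $P$ is supported on $\Omega\times\{-1,1\}$, and $\inf_{\hat h}$
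ranges over all learners that use $n$ examples.

\begin{theorem}\label{thm:free}
For every norm on $\R^d$, every $\g\in(0,1/3]$ and every $n\ge1$,
\[
c\min\Big\{1,\sqrt{\tfrac{M(\g)}n}\Big\}
\le\inf_{\hat h}\sup_P\big(\E R_1(\hat h)-R^*_{1+\g}\big)
\le C\min\Big\{1,\sqrt{\tfrac{M(\g)}n}\Big\}.
\]
The upper bound is attained by $h_{n,\g}$.
\end{theorem}

Fix $D\ge4^d$, and let $\mathcal P_D$ be the set of distributions under which $X$
has a density bounded by $D/\Lambda$. Nothing is assumed about the labels. For
$n\ge2\Lambda$ put
\[
J=\lfloor\log_2(1/\g_n)\rfloor,\qquad g_j=2^j\g_n,\qquad
\psi_j=g_j\sqrt{\frac{\Lambda}{n\,v(g_j)}}\qquad(0\le j\le J).
\]
Note that $\psi_0=\g_n$ and $J=O(\log n)$.

\begin{theorem}\label{thm:dens}
For every norm on $\R^d$ and every $n\ge2\Lambda$, with constants depending only
on $d$ and $D$,
\[
c\max_j\psi_j\le\inf_{\hat h}\sup_{P\in\mathcal P_D}
\big(\E R_1(\hat h)-R^*_1\big)\le C\sum_j\psi_j .
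\]
If $d\ge4$, both sides are of order $\g_n$. The upper bound is attained by
$h_{n,\g_n}$, which is also strongly consistent for every $P$ on
$\Omega\times\{-1,1\}$.
\end{theorem}

We first bound the entropy of the error sets, then deduce the upper bounds, and
finally prove both lower bounds with one construction.

\subsection{The entropy of unions of balls}
\begin{theorem}\label{thm:sketch}
For each $\g\in(0,1]$ there is a family $\mathcal U_\g$ of at most $e^{CM(\g)}$
closed subsets of $\Omega$ with the following property. For every $A\subset\R^d$,
some $U\in\mathcal U_\g$ satisfies $A^1\cap\Omega\subset U\subset A^{1+\g}$.
\end{theorem}

Fix $t\in[1,2]$. Call a closed set $U\subset\Omega$ \emph{$\delta$-good} for $A$
if
\[
A^{(1-\delta)t}\cap\Omega\subset U\subset A^t.
\]
We will halve $\delta$ by adding balls to $U$. Few balls are needed, and each
center may be placed anywhere in a lens. A random choice of centers therefore
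succeeds with a probability that is not too small.

\begin{lemma}\label{lem:refine}
Let $\delta\in(0,1]$, and let $U$ be $2\delta$-good for every member of a finite
nonempty family $\mathcal A$. Then there is a family of at most
$e^{CM(\delta)}(2+\log|\mathcal A|)$ sets that contains a $\delta$-good set for
each $A\in\mathcal A$.
\end{lemma}
\begin{proof}
Put $V=\Omega\setminus U$, and consider the two shells
\[
\Sigma_1=V^{t/4}\setminus V^{t/4-2\delta t},\qquad
\Sigma_3=V^{3t/4}\setminus V^{3t/4-2\delta t}.
\]
They do not depend on $A$. By Lemma~\ref{lem:shell}, each has volume at most
$C\Lambda\delta$.

Fix $A\in\mathcal A$. The points that we must add to $U$ are those of
$V\cap A^{(1-\delta)t}$. For each such point $b$, choose $a\in A$ with
$\nrm{b-a}\le(1-\delta)t$, and set
\[
x=\frac{b-a}4,\qquad W=\frac t4\,W\Big(\frac{4x}t\Big),\qquad
G_b=a+x+W,\qquad Q_b=a+3x+W.
\]
By Lemma~\ref{lem:caps}(c), $\vol W\ge\nu:=c\,v(\delta)$. Let $p=a+x+u\in G_b$
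and $q=a+3x+u'\in Q_b$. Then $p-a=x+u$, $q-p=(x+u')+(x-u)$ and $b-q=x-u'$.
Therefore
\begin{equation}\label{eq:three}
\nrm{p-a}\le t/4,\qquad\nrm{q-p}\le t/2,\qquad\nrm{b-q}\le t/4 .
\end{equation}
Now $b\in V$, whereas every point of $V$ is farther than $(1-2\delta)t$ from $a$,
since $U$ is $2\delta$-good. So (\ref{eq:three}) and the triangle inequality give
$G_b\subset\Sigma_3$ and $Q_b\subset\Sigma_1$.

Choose a maximal collection $b_1,\dots,b_k$ for which the sets $Q_{b_i}$ are
pairwise disjoint. Then $k\le\vol(\Sigma_1)/\nu\le CM(\delta)$. Call a finite set
$Z$ \emph{suitable} for $A$ if it lies in $\bigcup_iG_{b_i}$ and meets every
$G_{b_i}$. We claim that, for suitable $Z$, the set
\[
U_Z=U\cup(Z^{3t/4}\cap\Omega)
\]
is $\delta$-good for $A$. Indeed, $Z\subset A^{t/4}$, so $U_Z\subset A^t$. If
$b\in V\cap A^{(1-\delta)t}$, then by maximality there is a point
$q\in Q_b\cap Q_{b_i}$ for some $i$. For $p\in Z\cap G_{b_i}$,
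(\ref{eq:three}) gives $\nrm{b-p}\le\nrm{b-q}+\nrm{q-p}\le3t/4$. Hence
$b\in U_Z$, as claimed.

Let $Z$ be a Poisson process of intensity $1/\nu$ on $\Sigma_3$; its law does not
depend on $A$. It meets each $G_{b_i}$ with probability at least $1-1/e$.
Increasing events of a Poisson process are positively correlated
\citep[Theorem 20.4]{LP17}, so it meets all of them with probability at least
$2^{-k}$. Independently, it has no point outside their union with probability at
least $e^{-\vol(\Sigma_3)/\nu}$. Thus $Z$ is suitable for $A$ with probability at
least $\pi:=e^{-CM(\delta)}$.

Draw $\lceil(1+\log|\mathcal A|)/\pi\rceil$ independent copies of $Z$. For a
given $A$, the probability that none is suitable is at most $1/(e|\mathcal A|)$.
So some outcome includes a suitable copy for every $A\in\mathcal A$, and its sets
$U_Z$ form the required family.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
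Take $t=1+3\g/4$. Let $\mathcal A$ consist of all subsets of a $(\g/4)$-net of
$B(0,L+1)$ with at most $C\Lambda\g^{-d}$ points. The empty set is $2$-good for
every member of $\mathcal A$. Choose $I$ with $\g/8<2^{-I}\le\g/4$. For
$\delta=1,\frac12,\dots,2^{-I}$ in turn, apply Lemma~\ref{lem:refine} to each set
$U$ of the current family and to those members of $\mathcal A$ for which $U$ is
$2\delta$-good. The final family $\mathcal U_\g$ contains a $2^{-I}$-good set for
every member of $\mathcal A$, and
\[
\log|\mathcal U_\g|\le C\sum_{i=0}^IM(2^{-i})+(I+1)\log(C\Lambda\g^{-d}).
\]
By (\ref{eq:growth}), the sum is at most $CM(2^{-I})\le CM(\g)$, and the last
term is at most $C\Lambda\g^{-1/2}\le CM(\g)$.

Given $A\subset\R^d$, let $A_0$ be the set of net points that lie in $A^{\g/4}$.
Then $A^1\cap\Omega\subset A_0^{1+\g/4}$ and $A_0^t\subset A^{1+\g}$. Since
$(1-2^{-I})t\ge t-\g/2=1+\g/4$, any set that is $2^{-I}$-good for $A_0$ has the
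required property.
\end{proof}

\subsection{The upper bounds}
Apply Theorem~\ref{thm:sketch} to $h^{-1}(1)$ and to $h^{-1}(-1)$. This assigns to
each classifier $h$ a set $T_\g(h)$, from a fixed family of size at most
$e^{CM(\g)}$, such that within $\Omega\times\{-1,1\}$
\begin{equation}\label{eq:sandwich}
\Err_1(h)\subset T_\g(h)\subset\Err_{1+\g}(h).
\end{equation}
By Lemma~\ref{lem:erm}, it follows that
\begin{equation}\label{eq:termI}
\text{(I)}=R_1(h_{n,\g})-\kappa_n(\g)\le\max_h\,(P-P_n)(T_\g(h)).
\end{equation}

\paragraph{Arbitrary distributions.}
By Hoeffding's inequality and a union bound, for every $u>0$ we have, with
probability at least $1-e^{-u}$,
\begin{equation}\label{eq:usable}
R_1(h_{n,\g})\le\kappa_n(\g)+\sqrt{\frac{CM(\g)+u}{2n}} .
\end{equation}
The right-hand side involves no unknown property of $P$. Integrating over $u$ and
using (\ref{eq:kappa}) proves the upper bound of Theorem~\ref{thm:free}.

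For the consistency claim in Theorem~\ref{thm:dens}, note that
$M(\g_n)/n=\g_n\to0$. Taking $u=2\log n$ in (\ref{eq:usable}) gives
$R_1(h_{n,\g_n})\le\kappa_n(\g_n)+o(1)$ a.s. For each fixed $\g>0$ we have
$\kappa_n(\g_n)\le\kappa_n(\g)$ for large $n$. The claim now follows from
(\ref{eq:kappa}) and Lemma~\ref{lem:right}.

\paragraph{Bounded densities: the term (II).}
Let $P\in\mathcal P_D$. Lemma~\ref{lem:shell}, applied to the sets
$h^{-1}(\pm1)\cap B(0,2L)$, shows that for all $h$ and all $g\in(0,1]$,
\begin{equation}\label{eq:thin}
P\big(\Err_{1+g}(h)\setminus\Err_1(h)\big)\le Cg.
\end{equation}
Hence $\E\kappa_n(\g_n)\le R^*_{1+\g_n}\le R_1^*+C\psi_0$.

\paragraph{Bounded densities: the term (I).}
Write the indicator of $T_{\g_n}(h)$ as $\sum_{j=0}^Jf_{j,h}$, where
\[
f_{j,h}=\mathbf 1_{T_{g_j}(h)}-\mathbf 1_{T_{g_{j+1}}(h)}\quad(j<J),\qquad
f_{J,h}=\mathbf 1_{T_{g_J}(h)}.
\]
As $h$ varies, $f_{j,h}$ ranges over at most $e^{CM(g_j)}$ functions, all bounded
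by $1$ in absolute value. Their second moments are at most $Cg_j$. For $j<J$ this
follows from (\ref{eq:sandwich}) and (\ref{eq:thin}), and for $j=J$ from
$g_J>1/2$.

For $N$ functions bounded by $1$ with second moments at most $\sigma^2$,
Bernstein's inequality gives
$\E\max_f|(P-P_n)f|\le C\big(\sigma\sqrt{\log(1+N)/n}+\log(1+N)/n\big)$
\citep[Lemma 19.33]{vdV98}. Therefore
\[
\E\max_h|(P-P_n)f_{j,h}|
\le C\sqrt{\frac{g_jM(g_j)}n}+C\frac{M(g_j)}n\le C\psi_j,
\]
where the last step uses $\Lambda/(n\,v(g_j))\le1$. Summing over $j$ and using
(\ref{eq:termI}) proves the upper bound of Theorem~\ref{thm:dens}.

Finally, Lemma~\ref{lem:caps}(b) gives $v(g_j)\ge c\,2^{j(d+1)/2}\Lambda/n$, so
$\psi_j\le C\,2^{-j(d-3)/4}\g_n$. For $d\ge4$, the sum of the $\psi_j$ is
therefore at most $C\g_n$.

\subsection{The lower bounds}
We place many pairs of lenses so that conflicts occur only within a pair.

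\begin{lemma}\label{lem:pairs}
For $\g\in(0,1/3]$ there are $N\ge cM(\g)$ and pairwise disjoint compact sets
$F_0,F_1^\pm,\dots,F_N^\pm\subset\Omega$ such that:
\begin{enumerate}
\item[(i)] $\vol F_0=4^{-d}\Lambda$ and $\vol F_i^\pm\ge c\,v(\g)$;
\item[(ii)] every point of $F_i^-$ is within $2$ of every point of $F_i^+$;
\item[(iii)] every point of $F_i^-$ is farther than $2+2\g$ from $F_0$ and from
$F_j^+$ for all $j\ne i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell,x,E$ be as in Lemma~\ref{lem:caps}(a) for width $3\g$, and put
$W=W((1-\g)x)$. Note that $|\ell|\le\g$ on $W$. Take a maximal set of points
$w\in\ker\ell\cap B(0,L/4)$ whose pairwise differences lie outside $6E$. The
translates $w+6E$ cover this section, so there are at least
$cL^{d-1}\g/v(3\g)$ such points. Let $z_1,\dots,z_N$ list the points $w+5kx$,
where $k$ is an integer with $|5k|\le L/8$. Then $N\ge cM(\g)$ by
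Lemma~\ref{lem:caps}(b). Define
\[
F_i^\pm=z_i\pm(1-\g)x+W\subset B(z_i,1),\qquad F_0=B(3Lx/4,\,L/4).
\]
Property (i) follows from Lemma~\ref{lem:caps}(c), and (ii) from
$F_i^\pm\subset B(z_i,1)$.

For (iii), the distance from $F_0$ to each $F_i^\pm$ is at least $L/8-1\ge3$.
Sets with different values of $k$ are also at least $3$ apart, as one sees by
applying $\ell$. So suppose that $i\ne j$ share the same $k$. Half the difference
between a point of $F_j^+$ and a point of $F_i^-$ has the form
\[
z=\tfrac12(z_j-z_i)+z',\qquad z'\in(1-\g)x+W\subset\cp(\ell,2\g).
\]
If $\nrm z\le1+\g$, then $z/(1+\g)\in\cp(\ell,3\g)$, because $\ell(z)\ge1-2\g$.
Projecting to $\ker\ell$ gives $\frac12(z_j-z_i)\in(1+\g)E+E\subset3E$, contrary
to the choice of the points $w$. This proves (iii).

The functional $\ell$ separates $F_i^+$ from $F_i^-$. Sets from different pairs
are disjoint by (ii) and (iii).
\end{proof}

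We now use Assouad's method. Let $\theta\in(0,1]$ and
$\eps=\frac14\min\{1,\sqrt{N/(\theta n)}\}$. For $\sigma\in\{-1,1\}^N$ define
$P_\sigma$ as follows. With probability $1-\theta$, take $Y=1$ and $X$ uniform on
$F_0$. Otherwise choose $i$ uniformly, take $Y=\sigma_i$ with probability
$(1+\eps)/2$ and $Y=-\sigma_i$ with the remaining probability, and take $X$
uniform on $F_i^Y$.

Consider the classifier that is positive exactly within distance $1+\g$ of
$F_0\cup\bigcup_{\sigma_i=1}F_i^+$. By (iii), it shows that
\[
R_1^*\le R^*_{1+\g}\le\theta(1-\eps)/2 .
\]
Given any $h$, let $\hat\sigma_i=1$ if $h$ is robustly correct at radius $1$ on a
non-null part of $F_i^+\times\{1\}$, and let $\hat\sigma_i=-1$ otherwise. By (ii),
almost all examples from $F_i^{-\hat\sigma_i}$ lie in $\Err_1(h)$. Hence
\[
R_1(h)\ge\frac{\theta(1-\eps)}2
+\frac{\theta\eps}N\,\big|\{i:\hat\sigma_i\ne\sigma_i\}\big|.
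\]
If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler
divergence between $P_\sigma^n$ and $P_{\sigma'}^n$ is at most
$4n\theta\eps^2/N\le1/4$. By Pinsker's inequality, their total variation distance
is below $1/2$. So for uniformly random $\sigma$, every learner has
$\hat\sigma_i\ne\sigma_i$ with probability at least $1/4$. Thus for some
$\sigma$,
\begin{equation}\label{eq:assouad}
\E R_1(\hat h)-R_1^*\ \ge\ \E R_1(\hat h)-R^*_{1+\g}\ \ge\
c\,\theta\min\Big\{1,\sqrt{\frac{M(\g)}{\theta n}}\Big\}.
\end{equation}
Taking $\theta=1$ completes the proof of Theorem~\ref{thm:free}.

By (i), the density of $X$ is at most $4^d/\Lambda$ on $F_0$ and at most
$C\theta/(\Lambda\g)$ elsewhere. So $P_\sigma\in\mathcal P_D$ when $\theta=c\g$,
and the bound (\ref{eq:assouad}) becomes
$c\g\min\{1,\sqrt{\Lambda/(n\,v(\g))}\}$. For $\g=g_j/3$ this is at least
$c\psi_j$. This completes the proof of Theorem~\ref{thm:dens}.

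\section{Examples}
\paragraph{The $\ell_p$ norms.}
Let $q=\min\{p,2\}$ for $p<\infty$, and $q=1$ for $p=\infty$. Then
$v(\g)\asymp\g^{1+(d-1)/q}$, with constants depending on $d$ and $p$. For the
upper bound, use the cap at a coordinate vector if $p\le2$, the cap at a vertex
if $p=\infty$, and Lemma~\ref{lem:caps}(b) otherwise.

The lower bound for $q=1$ is also Lemma~\ref{lem:caps}(b). For $1<p<\infty$,
uniform smoothness gives $\nrm{x+w}+\nrm{x-w}\le2+C\nrm w^q$ for unit $x$. If $x$
is an apex of $\ell$ and $w\in\ker\ell$, then $\nrm{x-w}\ge1$, and so
$\nrm{x+w}\le1+C\nrm w^q$. Thus $\cp(\ell,\g)$ contains every point $\tau(x+w)$
with $1-\g\le\tau\le1-\g/2$ and $\nrm w\le c\g^{1/q}$, which gives the bound.

This yields Table~\ref{tab:rates}. More generally, the minimax risk in
Theorem~\ref{thm:dens} is of order $(\Lambda/n)^{q/(d-1+q)}$ if $d-1>q$, and of
order $\sqrt{\Lambda/n}$ if $d-1<q$. In the critical case $d-1=q$ it lies between
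constant multiples of $\sqrt{\Lambda/n}$ and $\sqrt{\Lambda/n}\,\log(n/\Lambda)$.
We do not determine the logarithmic factor.

\paragraph{The margin cannot be omitted.}
In the Euclidean plane let $X=(T,Y)$, where $T$ is uniform on $[0,1]$, and $Y$ is
independent of $T$ and equals $-1$ with probability $1/4$. The constant
classifier shows that $R_1^*\le1/4$. Almost surely all opposite-labeled examples
are more than $2$ apart, so $h_{n,0}$ deletes nothing. The adversary can move $X$
to $(T,0)$, where $h_{n,0}$ predicts the label of the example with the closest
$T_i$. That label is an independent copy of $Y$. Hence
$\E R_1(h_{n,0})\ge2\cdot\frac14\cdot\frac34=\frac38$ for all $n$, which is the
Cover--Hart value.

\paragraph{The balls must be closed.}
Let $R^\circ$ denote the robust risk defined with open unit balls. For this risk,
no learner satisfies the analogue of Theorem~\ref{thm:consist}.

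\begin{proposition}\label{prop:open}
For every norm on $\R^d$, $d\ge2$, and every learner $h_n$, there is a compactly
supported $P$ such that $\inf_hR^\circ(h)=0$, while almost surely
$R^\circ(h_n)\ge1/2$ for all $n$.
\end{proposition}

\appendix
\section{Appendix}
We use John's theorem in the following form. A convex body in $\R^k$ contains an
ellipsoid whose dilate by $k$ about its center contains the body. For a symmetric
body, the ellipsoid is concentric and $\sqrt k$ suffices.

\subsection{Proof of Lemma~\ref{lem:caps}}
(a) Let $\Pi$ be the projection of the cap. The length in $\tau$ of the chord
above $w\in\Pi$ is concave in $w$, and equals $\g$ at $w=0$. Comparison with a
cone gives $v(\g)\ge\g\operatorname{area}(\Pi)/d$. Let $E_0$ be John's ellipsoid
of $\Pi$, translated to the origin. Since $0\in\Pi$, we have
$\Pi\subset\Pi-\Pi\subset2(d-1)E_0=:E$, and
$\operatorname{area}(E)\le C\operatorname{area}(\Pi)$.

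\medskip\noindent
(b) Contraction by $\lambda$ about an apex maps $\cp(\ell,\g)$ into
$\cp(\ell,\lambda\g)$, which gives the first inequality. For the second, we may
assume $\lambda\le1/4$. Take $\ell,x,E$ as in (a), and let $|\cdot|$ be the
Euclidean norm on $\ker\ell$ whose unit ball is $E$. Let $z_0=w_0+\tau_0x$
maximize $\tau+\g|w|^2/16$ over $\cp(\ell,\g)$. Comparison with $x$ shows that
$\tau_0\ge1-\g/16$. Put
\[
\ell'(w+\tau x)=\tau+\tfrac\g8\langle w_0,w\rangle,\qquad\mu=\ell'(z_0).
\]
The maximality of $z_0$ can be rewritten as
\begin{equation}\label{eq:parab}
\ell'(z)\le\mu-\tfrac\g{16}|w-w_0|^2\qquad\text{for }z=w+\tau x\in\cp(\ell,\g).
\end{equation}
Taking $z=x$ gives $\mu\ge1$, and clearly $\mu\le9/8$.

The convex set $K'=\{z\in K:\ell'(z)\ge\mu(1-\lambda\g)\}$ contains $z_0$. It
misses the section of $K$ at $\tau=1-\g$, on which $\ell'\le1-7\g/8$. Hence
$K'\subset\cp(\ell,\g)$. By (\ref{eq:parab}) it follows that $\max_K\ell'=\mu$,
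so $K'=\cp(\ell'/\mu,\lambda\g)$. On $K'$, (\ref{eq:parab}) also gives
$|w-w_0|^2\le18\lambda$, and for each $w$ the coordinate $\tau$ lies in an
interval of length at most $2\lambda\g$. Therefore
\[
v(\lambda\g)\le\vol K'\le2\lambda\g\,(18\lambda)^{(d-1)/2}\operatorname{area}(E)
\le C\lambda^{(d+1)/2}v(\g).
\]

\noindent
(c) This is a form of the comparison in \citet{BL88}; we include a proof. Let
$G=K-x$, so that $W(x)=G\cap(-G)$. Choose a Euclidean structure whose unit ball
$E$ satisfies $E\subset W(x)\subset\sqrt d\,E$. Taking polars gives
$\operatorname{conv}(G^\circ\cup-G^\circ)\supset E/\sqrt d$. As $0\in G^\circ$,
the body $G^\circ$ has width at least $1/\sqrt d$ in every direction. By John's
theorem it contains a ball $a+\rho E$ with $\rho=1/(2d^{3/2})$. Thus
$\langle a,u\rangle+\rho|u|\le1$ for all $u\in G$.

Let $\ell$ have dual norm one and be such that $\langle a,\cdot\rangle$ is a
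nonnegative multiple of $\ell$. If $z\in\cp(\ell,\g)$, then $\ell(z-x)\ge0$, and
so $|z-x|\le1/\rho$. Hence $v(\g)\le\rho^{-d}\vol E\le\rho^{-d}\vol W(x)$.
\qed

\subsection{Proof of Lemma~\ref{lem:shell}}
We have $\vol A^t\le(3L)^d$, which settles the case $s\le0$. For $s>0$ we use the
inequality $\vol A^s\ge(s/t)^d\vol A^t$, which in the Euclidean case goes back to
\citet{K51}.

To prove it for finite $A=\{a_1,\dots,a_k\}$, assign each point of $\R^d$ to its
nearest $a_i$, breaking ties by index. By the triangle inequality, the cell $V_i$
of $a_i$ is star-shaped about $a_i$. So contraction by $s/t$ about $a_i$ maps
$V_i\cap A^t$ into $V_i\cap A^s$, and we sum over $i$. For general $A$, apply the
finite case with radii $s$ and $t+\eta$ to a finite $\eta$-net contained in $A$,
and let $\eta\to0$. It follows that
\[
\vol(A^t\setminus A^s)\le\big(1-(s/t)^d\big)(3L)^d\le4d\,(3L)^d(t-s).
\]
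\qed

\subsection{Proof of Proposition~\ref{prop:open}}
Choose a Euclidean norm $|\cdot|\le\nrm\cdot$ and orthonormal vectors $e_1,e_2$
with $\nrm{e_2}=1$. Attach an independent uniform sign $\sigma(\cdot)$ to each
finite binary string. For $\omega\in\{0,1\}^{\mathbb N}$ put
\[
a(\omega)=\sum_{k\ge1}\omega_k4^{-k},\qquad
b(\omega)=\sum_{k\ge1}\sigma(\omega_1\cdots\omega_k)\,1000^{-k}.
\]
Under $P_\sigma$, let $\omega$ and $Y$ be independent and uniform, and let
$X=a(\omega)e_1+(b(\omega)+Y)e_2$.

If $\omega$ and $\omega'$ first differ at position $k$, the squared Euclidean
distance between the corresponding opposite-labeled points is at least
$\frac49\,16^{-k}+4-12\cdot1000^{-k}\ge4$. If $\omega=\omega'$, it equals $4$. So
open unit balls about opposite-labeled points are disjoint, and
$\inf_hR^\circ(h)=0$.

Suppose that $h$ is robustly correct at both points associated with $\omega$.
Then along the line $a(\omega)e_1+\R e_2$, it equals $-1$ on
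$(b(\omega)-2,b(\omega))$ and $+1$ on $(b(\omega),b(\omega)+2)$. For given $h$
and $\omega$, at most one value of $b(\omega)$ in $(-1,1)$ allows this.

Now condition on the test sequence $\omega$, on the training sequences and
labels, and on the signs of all prefixes of the training sequences. This
determines $h_n$. Almost surely, all sufficiently long prefixes of $\omega$ still
carry independent uniform signs, so the conditional law of $b(\omega)$ has no
atoms. Hence $h_n$ almost surely fails at one of the two points. By Fubini's
theorem, for almost every $\sigma$ we have $R^\circ(h_n)\ge1/2$ almost surely,
for all $n$.
\qed

\end{document}
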